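# Strategyproof Interactive Regret Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nanongkai, Lall, Das Sarma and Makino [17] showed that a system can find a tuple of regret ratio $\epsilon$ for a user with an unknown linear utility over $d$ attributes in $O(d\log_s(d/\epsilon))$ rounds of $s$ points each. A single list may need $\Omega(\epsilon^{-(d-1)/2})$ tuples for fixed $d$. They require the system to be truthful to the user. We ask whether their exponential gain survives when the system must also be exactly *strategyproof*, so that no user can ever profit from a false answer.

If only real tuples are displayed, it does not. For every fixed $d\ge4$ and attributes of unrestricted precision, the best deterministic strategyproof algorithm displays $\Theta(\epsilon^{-(d-3)/2})$ tuples in the worst case. Interaction is therefore worth exactly two attributes. Randomized algorithms that are strategyproof in expectation still need $\Omega(\epsilon^{-(d-4)/2})$ tuples.

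If artificial points are allowed, deterministic algorithms need $\Omega(d^2\log_s(1/\epsilon))-d$ rounds for $d\ge4$ and small $\epsilon$. We match the leading term up to a constant factor when $s$ is at least a large constant times $d^3$. A randomized algorithm with artificial points recovers the bound of [17], with all guarantees holding in expectation.

**Keywords:** Regret Minimization, Strategyproofness, Lower Bounds

## 1. INTRODUCTION

A regret minimization query [16] returns a short list in which every user finds a tuple worth at least $1-\epsilon$ times her favorite. The UtilityApprox algorithm of [17] replaces the list by a dialogue. It estimates the user's weights from her choices and recommends the best tuple for the estimate. The dialogue is exponentially shorter than the list, but it loses one of the list's properties.

Suppose that Maya is looking for an apartment. Two are available, with scores $p=(1,0.5)$ and $q=(0.65,1)$ for space and location. Her weights are $(1,0.74)$, so she prefers $q$. After two bisection steps the system knows that her second weight lies in $[1/2,3/4]$. If it stops there and uses the midpoint, it recommends $p$. Maya presses the back button, gives the answer she does *not* believe, and is offered $q$. A fixed list can never be manipulated like this.

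We call an algorithm *strategyproof* if honest answers are always best for the user. This is the counterpart of the honesty that [17] demands of the system. There, an algorithm may display artificial points, and it is *truthful* if the user's favorite displayed point is real. The authors also propose displaying real tuples only, a property now called *strong truthfulness* [18]. Without incentives, that property preserves the exponential gain [20]. A single list is both strongly truthful and strategyproof, which suggests our first question.

> How much does interaction help when the system shows only real tuples and the user never gains by lying?

The second question concerns the setting of UtilityApprox itself.

> How many rounds does strategyproofness cost when artificial points are allowed?

### Our results

For real tuples we prove the following.

- Two attributes can be appended to *any* database so that every deterministic strategyproof algorithm must show one particular user every tuple it could ever recommend. She then sees a complete single-round solution. This gives a lower bound of $\frac12(1/8\epsilon)^{(d-3)/2}$ tuples (Theorem 9).
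- The exponent is tight. For fixed $d\ge3$, our algorithm MenuPrune displays $O(\epsilon^{-(d-3)/2}+\log^5(1/\epsilon))$ tuples (Theorem 3). For deterministic algorithms, the exponential gain thus survives with three attributes and disappears with four.
- Randomization does not restore the gain for $d\ge5$. Even if regret and incentives are measured in expectation, $\frac14(1/64\epsilon)^{(d-4)/2}$ tuples are needed (Theorem 11).

For artificial points we prove the following.

- Deterministic algorithms need $\Omega(d^2\log_s(1/\epsilon))-d$ rounds for $d\ge4$ and small $\epsilon$ (Theorem 13). The leading term is $d$ times the lower bound of [17]. For $s\ge Cd^3$, where $C$ is an absolute constant, $1+O(d^2\log_s(1/\epsilon))$ rounds suffice (Theorem 7).
- A randomized algorithm is strategyproof in expectation, has expected regret ratio at most $\epsilon$, and takes $O(d+d\log_s(d/\epsilon))$ expected rounds (Theorem 8).

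All results concern exact strategyproofness. If a relative gain of $\delta$ from lying is tolerable, one can run any algorithm with regret ratio $\min(\epsilon,\delta)$. The hard databases for real tuples use numbers with many bits. This is unavoidable, since on data of bounded precision few comparisons find the exact favorite [3, 13]. Our upper bounds are independent of precision and database size. They count the user's effort and not computation time.

**Organization:** Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 lists the remaining gaps.

## 2. RELATED WORK

The closest work is [17], whose lower bound is $\Omega(d\log_s(1/\epsilon))$ rounds. Xie, Wong and Lall [18] gave strongly truthful algorithms. Zhang, Tatti and Gionis [20] use $O(d\log^2(d/\epsilon)\log n)$ comparisons among $n$ real tuples, with high probability. Applied to a single-round solution, their algorithm needs a number of comparisons polynomial in $d$ and $\log(1/\epsilon)$. We know of no earlier study of incentives in this model. Under both requirements, these papers leave the number of tuples anywhere between logarithmic and the cost of a single list.

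Echenique and Prasad [6] study incentives when the aim is to learn the preferences themselves. They obtain exact incentive compatibility by exhaustive search. For linear utilities they give a fast algorithm that limits the gain from lying to $\tau$, at a cost that grows with $\log(1/\tau)$. Fadel and Segal [7] study the communication cost of incentives in general mechanisms.

Kane, Lovett, Moran and Zhang [13] introduced inference from sorted samples, and Cohen-Addad et al. [3] applied it to exact optimization. MenuPrune uses the subset-sum and symmetry arguments of [13], with a derandomization in the manner of [12]. The packing argument in Lemma 4 adapts [1, 4]. The new ingredient is Lemma 5, which identifies where inference can fail when precision is unbounded.

It is also shown in [13] that exact classification can need linearly many comparisons in $\mathbb R^3$. Lemma 10 shares that example's use of widely separated scales. A hard instance for an exact problem is not enough here, because an algorithm may decline to offer most of its tuples. We must make the tuples indispensable at regret ratio $\epsilon$ while spending as few attributes as possible.

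Lemma 12 is a geometric analogue of Gibbard's localization property [9]. Theorem 13 uses cyclic polytopes [8] and the face-counting method of Yao and Rivest [19]. Theorem 7 implements the point location scheme of Clarkson [2] and Meiser [15] with choice questions. Theorem 8 combines the perturbation idea of Dughmi and Roughgarden [5] with an isolation argument as in [14].

## 3. DEFINITIONS

A database is a finite set $D\subset\mathbb R^d_{>0}$, and a user is a vector $u\in\mathbb R^d_{>0}$. Her *regret ratio* on $p$ is
$$1-\frac{\langle u,p\rangle}{\max_{q\in D}\langle u,q\rangle}.$$
An *$\epsilon$-regret set* is a subset of $D$ in which every user has a tuple of regret ratio at most $\epsilon$. Let $k_\epsilon(D)$ be the smallest size of such a set. Throughout, $0<\epsilon\le1/12$ and $s\ge2$.

In each round an algorithm displays a *page* of at most $s$ points of $\mathbb R^d_{>0}$, and the user picks one. At the end it recommends a tuple of $D$, which also counts as displayed. An *honest* user always picks a point of maximum utility. Guarantees must hold however she breaks ties. The algorithm is *truthful* if an honest user's favorite displayed point lies in $D$, and *strongly truthful* if every displayed point does.

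In [17] the user finally keeps her favorite among everything displayed. A tournament over the displayed real tuples implements that choice. It shows no new tuple and at most triples the number of pages, if any final list is also divided into pages. Our lower bounds therefore apply to that convention too.

An algorithm may be randomized, and must stop with probability one whatever the answers. It *has regret ratio $\epsilon$* if every honest user's expected regret ratio on the recommendation is at most $\epsilon$. It is *strategyproof* if honesty maximizes every user's expected utility from the recommendation. The *menu* of a deterministic algorithm is the set of tuples that it recommends for some sequence of answers. The following is immediate.

**Observation 1.** *A deterministic algorithm is strategyproof if and only if every honest user receives one of her favorites in the menu. If the algorithm has regret ratio $\epsilon$, its menu is an $\epsilon$-regret set.*

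Translating a page, or multiplying it by a positive number, does not change the user's choice. Any $s$ vectors can in this way be turned into positive points that are strictly dominated by every tuple of $D$.

**Observation 2.** *A truthful algorithm can find a largest, or a smallest, of any $s$ linear forms in $u$ in one round.*

## 4. THE MenuPrune ALGORITHM

**Theorem 3.** *Fix $d\ge3$. MenuPrune (Algorithm 1) is deterministic, strongly truthful and strategyproof, and has regret ratio $\epsilon$. It takes $O(\epsilon^{-(d-3)/2}/s+\log^5(1/\epsilon))$ rounds and displays $O(\epsilon^{-(d-3)/2}+\log^5(1/\epsilon))$ tuples, counting repetitions.*

In this theorem and its three lemmas, hidden constants depend only on $d$. Proofs omitted from this section appear in Appendix A.

Rescaling attributes and weights, we assume that every attribute has maximum 1 on $D$. Put $\sigma=\epsilon/(4d)$ and $\gamma=\sigma^2$. A point is *near* a flat (an affine subspace) if its Euclidean distance from the flat is at most $\gamma$.

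**Algorithm 1** MenuPrune$(D,\epsilon,s)$

1. Let $M=\emptyset$. While some user has regret ratio above $\epsilon$ on every tuple of $M$, add one of her favorites in $D$ to $M$.
2. Let $P=M$. While $|P|\ge100K$, with $K$ as defined below:
   - Sort the sample $Y$ of Lemma 6 by merge sort, using pages of two tuples.
   - Take the list $L$ that Lemma 6 provides for this order.
   - Keep in $P$ only the first entry of $L$ and the tuples that survive $L$.
3. Find the user's favorite in $P$ by a tournament with pages of $s$ tuples, and recommend it.

Step 1 asks no questions. It produces an $\epsilon$-regret set that cannot be concentrated near a flat of low dimension.

**Lemma 4.** *For $1\le k\le d$, at most $O(\epsilon^{-(k-1)/2})$ tuples of $M$ are near any $k$-dimensional flat.*

In particular $|M|=O(\epsilon^{-(d-1)/2})$. Let $K\ge1$ be the bound for $k=d-2$, so $K=O(\epsilon^{-(d-3)/2})$.

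We say that $p$ *survives* a list $(y_1,\dots,y_k)$ if some $v\in\mathbb R^d$ satisfies
$$\langle v,p\rangle>\langle v,y_1\rangle\ge\dots\ge\langle v,y_k\rangle.$$
An entry of a list is *loose* if it survives the list obtained by deleting it. A list can have arbitrarily many loose entries, as Lemma 10 will show. The next lemma says that nearly all of them must then lie near one flat of codimension two.

**Lemma 5.** *For every list of at least two points of $[0,1]^d$, some flat spanned by at most $d-1$ of its entries is near all but $\Lambda=O(\log^2(1/\epsilon))$ of its loose entries.*

When $P$ is much larger than $K$, a sample of $P$ has few points near any such flat. Sorting a sample therefore eliminates most of $P$.

**Lemma 6.** *Let $P\subseteq M$ and $|P|\ge100K$. There is a multiset $Y$ of $O(\log^3(1/\epsilon))$ tuples of $P$ with the following property. For every linear order of the distinct tuples of $Y$, some list $L$ of tuples of $Y$, arranged in that order with repetitions allowed, is survived by at most $|P|/3$ tuples of $P$.*

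*Proof of Theorem 3.* **Strategyproofness and regret:** For an honest user, utilities are nonincreasing along $L$. Every tuple that she strictly prefers to the first entry thus survives $L$. Hence $P$ always contains one of her favorites in $M$, and she receives one. No sequence of answers leads outside $M$, and $M$ is an $\epsilon$-regret set.

**Cost:** Whatever the answers, an iteration of Step 2 leaves at most $|P|/3+1\le|P|/2$ tuples. There are $O(\log(1/\epsilon))$ iterations, each with $O(|Y|\log|Y|)=O(\log^4(1/\epsilon))$ pages of two tuples. Step 3 takes $O(1+K/s)$ rounds and displays $O(K)$ tuples. □

**Using artificial points.** With Observation 2, the favorite in a menu can be found much faster.

**Theorem 7.** *There is an absolute constant $C$ such that, for $s\ge Cd^3$, a deterministic, truthful and strategyproof algorithm has regret ratio $\epsilon$ and takes $1+O(d^2\log_s(1/\epsilon))$ rounds.*

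A randomized algorithm can offer a menu of lotteries. If it perturbs them at random, each user is unlikely to be close to a tie between her two best options.

**Theorem 8.** *For every $s\ge2$, a randomized, truthful and strategyproof algorithm has regret ratio $\epsilon$ and takes $O(d+d\log_s(d/\epsilon))$ rounds in expectation.*

## 5. LOWER BOUNDS

The proofs for this section are in Appendix A. We begin by showing that MenuPrune displays an optimal number of tuples, up to a constant factor, for every fixed $d\ge4$.

**Theorem 9.** *Let $d\ge3$, and let $D_0$ be any database with $d-2$ attributes. One can append two attributes and choose a user so that every deterministic, strongly truthful and strategyproof algorithm displays its whole menu to that user. An algorithm with regret ratio $\epsilon$ thus displays at least $k_\epsilon(D_0)$ distinct tuples. For a suitable $D_0$ this is at least $\frac12\left(\frac1{8\epsilon}\right)^{(d-3)/2}$.*

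The two attributes let any one tuple move to the top without changing the order of the others.

**Lemma 10.** *The tuples of any database can be numbered and extended by two attributes to $p_1,\dots,p_n$ so that the following users exist. User $u_0$ has the strict ranking $p_1,\dots,p_n$, best first. For each $i\ge1$, user $u_i$ has the strict ranking obtained from it by moving $p_i$ to the front.*

This lemma alone does not handle randomized algorithms. User $u_i$ cares very little about getting $p_i$. She might reject a lottery that usually gives $p_i$ because it occasionally gives a much worse tuple. One more attribute removes this obstacle.

**Theorem 11.** *For $d\ge4$ there are a database and a user to whom every strongly truthful and strategyproof algorithm with regret ratio $\epsilon$, possibly randomized, displays at least $\frac14\left(\frac1{64\epsilon}\right)^{(d-4)/2}$ distinct tuples in expectation.*

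The proof uses the following lemma to transfer the regret guarantee from users with much at stake to users with almost nothing at stake.

**Lemma 12.** *Suppose that all tuples other than $a$ share one value of the last attribute, and $a$ has a different value. Consider a strongly truthful and strategyproof algorithm and an honest user with no ties on $D$. The probability that she receives $a$ depends only on the set of tuples that she prefers to $a$.*

Finally, even artificial points do not let a deterministic strategyproof algorithm match UtilityApprox.

**Theorem 13.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For $d\ge4$ and $\epsilon\le\epsilon_0$, there is a database on which every deterministic strategyproof algorithm with regret ratio $\epsilon$ takes at least $cd^2\log_s(1/\epsilon)-d$ rounds for some honest user. The same bound holds for the expected number of rounds of any random choice among such algorithms.*

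The last statement is nearly tight even for $s=2$, provided that users break ties in favor of the first point on the page. (Our proof also holds under this rule.) Two rounds then determine the sign of a linear form. Hopkins et al. [11, Theorem 1.7] determine the signs of $N$ linear forms without error, using $O(d\log^2d\log N)+d^{1+o(1)}$ expected sign queries. Applying this to the pairwise differences of the menu in Theorem 7 takes $O(d^2\log^2d\log(1/\epsilon))$ expected rounds.

## 6. CONCLUSIONS

For fixed $d\ge5$, an algorithm can have any two of the following three properties on all databases, but it cannot have all three: it displays only real tuples, it is exactly strategyproof, and its cost is polylogarithmic in $1/\epsilon$. For deterministic algorithms with the first two properties, we determined the worst-case cost up to a constant factor for every fixed $d\ge4$.

We leave two gaps. For randomized algorithms with real tuples, the exponent lies between $(d-4)/2$ and $(d-3)/2$. For deterministic algorithms with artificial points, our matching upper bound needs large pages. We have also not asked our algorithms to be progressive in the sense of [17].

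## APPENDIX

## A. OMITTED PROOFS

### Proof of Lemma 4

Let $u_p$ be the user, scaled to unit length, for whom $p$ was added to $M$. Her best utility is at least $\max_i u_p[i]\ge1/\sqrt d$. So $\langle u_p,p-q\rangle\ge0$ for all $q\in M$, and $\langle u_p,p-q\rangle>\epsilon/\sqrt d=4\sqrt d\,\sigma$ if $q$ was added before $p$.

Let $M'$ be the set of tuples of $M$ near the flat. Write $\bar p$ for the orthogonal projection of $p$ onto the flat, and $\bar u_p$ for the projection of $u_p$ onto its direction space. For $p,q\in M'$, the numbers $\langle\bar u_p,\bar p-\bar q\rangle$ and $\langle u_p,p-q\rangle$ differ by at most $2\sigma^2$. The first is therefore at least $2\sqrt d\,\sigma$ when $q$ precedes $p$. Since $|\bar p-\bar q|\le\sqrt d$, every $p\in M'$ except the earliest has $2\sigma\le|\bar u_p|\le1$.

For these $p$, put $v_p=\bar u_p/|\bar u_p|$. Then
$$\langle v_p,\bar p-\bar q\rangle\ge-\sigma\ \text{ for all }q\in M',\qquad \langle v_p,\bar p-\bar q\rangle\ge3\sigma\ \text{ if }q\in M'\text{ precedes }p.$$
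The points $z_p=\bar p+v_p$ thus satisfy
$$|z_p-z_q|^2\ge2\langle v_p-v_q,\bar p-\bar q\rangle\ge4\sigma\qquad(p\ne q).$$
So the open balls of radius $\rho=\sqrt\sigma<1/4$ around them are disjoint.

Identify the flat with $\mathbb R^k$, placing the origin in $Q=\operatorname{conv}\{\bar q:q\in M'\}$, and let $\mathbb B$ be its unit ball. The ball around $z_p$ lies in $Q+(1+\rho)\mathbb B$. It misses $Q+(1-2\rho)\mathbb B$, because each of its points $z$ has
$$\langle v_p,z\rangle>\max_{x\in Q}\langle v_p,x\rangle+1-\rho-\sigma.$$
The larger body is contained in the smaller one dilated by $(1+\rho)/(1-2\rho)$, and both have diameter $O(1)$. Their volumes thus differ by $O(\rho)$. Hence $|M'|=1+O(\rho^{1-k})=O(\epsilon^{-(k-1)/2})$. □

### Proof of Lemma 5

We may assume that at least two entries are loose. Delete the others. The remaining entries $y_1,y_2,\dots$ are still loose. Translate so that $y_1=0$. For each $t\ge2$, negating the vector that witnesses looseness gives a linear function $F_t$ such that
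$$F_t(y_t)<0,\qquad\text{and the values }F_t(y_j),\ j\ne t,\text{ are nondecreasing in }j\text{, starting from }0.$$

**Choosing the flat.** Scan the list, and select an entry whenever it is not near the linear span of those already selected. If fewer than $d-1$ are ever selected, their span is the required flat. Otherwise let $b_1,\dots,b_{d-1}$ be the first $d-1$ selected, with $b_{d-1}=y_{t_0}$. Every entry before $y_{t_0}$ is near the flat through $y_1,b_1,\dots,b_{d-2}$. It remains to show that only $O(\log^2(1/\gamma))$ entries follow $y_{t_0}$.

**Normalizing.** Let $H$ be the hyperplane $\operatorname{span}(b_1,\dots,b_{d-1})$. At least half of the entries after $y_{t_0}$ lie on one closed side of $H$. Let $J$ be their index set. If they all lie in $H$, put $y^+=0$ and $\theta_j=0$ below. Otherwise let $y^+$ be the one farthest from $H$, and remove its index from $J$. For $j\in J$ write
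$$y_j=q_j+\theta_jy^+,\qquad q_j\in H,\quad0\le\theta_j\le1.$$
We have $|q_j|\le2\sqrt d$ and $|b_i|\le\sqrt d$, and the $b_i$ span a parallelepiped of volume at least $\gamma^{d-1}$. By Cramer's rule, the coefficients of $q_j$ in this basis have absolute values summing to at most $B=2d(\sqrt d/\gamma)^{d-1}$.

Fix $t\in J$. Then $0\le F_t(b_i)\le F_t(y_{t_0})$ and $F_t(y^+)\ge0$. If $F_t(y_{t_0})$ were zero, $F_t$ would vanish on $H$, giving $F_t(y_t)\ge0$. So we may scale $F_t$ to have $F_t(y_{t_0})=1$. For all $j,t\in J$ we now have
$$|F_t(q_j)|\le B,\qquad0\le\theta_tF_t(y^+)\le B,\qquad F_t(y_j)\ge1\ \text{ if }j\ne t.\tag{1}$$
The middle bound follows from $F_t(q_t)+\theta_tF_t(y^+)<0$.

**Subset sums.** Take any indices $j_0<\dots<j_k$ in $J$, and define the seminorm $\|x\|=\max_i|F_{j_i}(x)|$. For $I\subseteq\{1,\dots,k\}$ put
$$y(I)=\sum_{i\in I}(y_{j_i}-y_{j_{i-1}}),$$
and define $q(I)$ and $\theta(I)$ in the same way.

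Let $I\ne I'$, let $\ell$ be the largest element of their symmetric difference, and suppose $\ell\in I$. Put $t=j_\ell$. The increments $F_t(y_{j_i}-y_{j_{i-1}})$ with $i<\ell$ are nonnegative, so
$$F_t\big(y(I)-y(I')\big)\le F_t(y_t)-F_t(y_{j_0})<-1.\tag{2}$$

Partially order $J$ by setting $j\prec t$ when $j<t$ and $\theta_t\ge2\theta_j$.

*Chains.* Suppose $j_0\prec\dots\prec j_k$. Then
$$\theta(I)-\theta(I')\ge(\theta_{j_\ell}-\theta_{j_{\ell-1}})-(\theta_{j_{\ell-1}}-\theta_{j_0})\ge0.$$
Since $F_t(y^+)\ge0$, inequality (2) also holds with $q$ in place of $y$. So the $2^k$ vectors $q(I)$ are at mutual distance more than 1. By (1), each has seminorm at most $2kB$.

*Antichains.* Suppose $j_0<\dots<j_k<e$ is an antichain, and let $j,t\in\{j_0,\dots,j_k\}$. Then $\theta_e<2\theta_t$. Monotonicity, the inequality $F_t(y_t)<0$, and (1) give
$$-B\le F_t(y_j)\le F_t(y_e)\le B+2\theta_tF_t(y^+)\le3B.$$
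So the $2^k$ vectors $y(I)$ have seminorm at most $6kB$. By (2), they are at mutual distance more than 1.

In both cases, comparing volumes in the quotient by the kernel of the seminorm gives $2^k\le(12kB+1)^d$. Hence $k=O(\log(1/\gamma))$. The size of a partially ordered set is at most the product of the sizes of its largest chain and its largest antichain. Thus $|J|=O(\log^2(1/\gamma))=O(\log^2(1/\epsilon))$. □

### Proof of Lemma 6

Let $n=|M|$, so $\log n=O(\log(1/\epsilon))$. Choose $k=O(\log^2(1/\epsilon))$ with $k\ge\max(2,10\Lambda)$ and $n^{d-1}e^{-2(0.08)^2k}\le0.1$. Consider two families of subsets of $P$:

- for each flat spanned by at most $d-1$ tuples of $P$, the tuples near it;
- for each list of $k-1$ tuples of $P$, the tuples that survive it.

These families have at most $n^{d-1}$ and $n^{k-1}$ members. By Hoeffding's inequality and a union bound, there is a multiset $Y$ of $O(k\log n)$ tuples in which every member has density within $0.01$ of its density in $P$.

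Fix an order of $Y$. Draw $k$ independent uniform samples from $Y$ and arrange them in that order. By Lemma 4, each set of the first family has density at most $0.02$ in $Y$. With probability at least $0.9$, none of these sets receives more than $0.1k$ draws. By Lemma 5, the expected number of loose draws is then at most $0.1k+\Lambda+0.1k\le0.3k$.

By symmetry, the last draw survives the sorted list of the other $k-1$ with probability at most $0.3$. For some such list $L$, the survivors therefore have density at most $0.3$ in $Y$, and at most $0.31$ in $P$. □

### Proof of Theorem 7

**The menu.** Use the norm $\|v\|=\max_{p\in D}\sum_i|v[i]|\,p[i]$. Take a maximal set of users of norm 1 at mutual distance more than $\epsilon$. By volume it has at most $(3/\epsilon)^d$ members. Let $M$ contain one favorite of each. Every user $u$ of norm 1 is within $\epsilon$ of a member, whose favorite $p$ satisfies $\langle u,p\rangle\ge1-\epsilon$. So $M$ is an $\epsilon$-regret set. By Observation 1, it suffices to find the user's favorite in $M$ while never recommending outside $M$.

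**A phase.** Start with $P=M$, and run phases while $|P|>s$. By the net theorem for halfspaces [10], there is a nonempty $R\subseteq P$ with $|R|\le s-d$ such that every open halfspace missing $R$ contains $O(d\log s/s)\,|P|$ points of $P$. Ask for the user's favorite $q$ in $R$. Then $u$ lies in the cone
$$N=\{v\ge0:\langle v,q-p\rangle\ge0\text{ for all }p\in R\},$$
which has at most $s$ constraints of the form $\langle a,v\rangle\ge0$.

We next find at most $d$ vectors of $N$ whose nonnegative combinations include $u$. Maintain a face $\Phi$ of $N$ and a known linear map $T$. The invariant is that $Tu\in\Phi$ and that $u-Tu$ is a nonnegative combination of the vectors found so far. Initially $\Phi=N$ and $T$ is the identity.

While $\Phi\ne\{0\}$, choose a nonzero $v\in\Phi$ as the next vector. Some constraints have $\langle a,v\rangle>0$, since $v\ge0$. Among them, ask for the constraint $a^*$ that minimizes the linear form $\langle a,Tu\rangle/\langle a,v\rangle$. Call the selected form $\lambda(u)$. It is nonnegative. Replace $Tu$ by $Tu-\lambda(u)v$, and replace $\Phi$ by $\Phi\cap(a^*)^\perp$. Minimality preserves the invariant. The dimension of $\Phi$ falls, so after at most $d$ rounds we have $Tu=0$.

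If the user strictly prefers $p$ to $q$, then $\langle v,p\rangle>\langle v,q\rangle$ for one of the vectors $v$ found. Keep only $q$ and the tuples of $P$ in these at most $d$ open halfspaces. Each halfspace misses $R$. So, whatever the answers, the new set has size at most
$$1+O(d^2\log s/s)\,|P|\le s^{-1/4}|P|,$$
provided that $C$ is large enough.

There are at most $4\log_s|M|$ phases of at most $d+1$ rounds each. One more round finds the favorite among the remaining tuples. All questions are asked as in Observation 2. □

### Proof of Theorem 8

Assume $|D|\ge2$, and let $k\le d$ be the affine dimension of $D$. Let $b_0,\dots,b_k\in D$ span a simplex of maximum volume, and write
$$p=b_0+\sum_{i=1}^kc_p[i]\,(b_i-b_0).$$
Maximality gives $|c_p[i]|\le1$. Put $g[i]=\langle u,b_i-b_0\rangle$.

**The lotteries.** Let $N=\lceil2k(k+1)/\epsilon\rceil$. Obtain $\tilde c_p$ by rounding each coordinate of $(1-\epsilon)c_p$ toward zero to a multiple of $1/N$. Draw a $k\times k$ matrix $A$ with independent entries uniform in $[-\frac1{kN},\frac1{kN}]$, and put
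$$e_p=\tilde c_p+A\tilde c_p-(1-\epsilon)c_p.$$
Then $|e_p[i]|\le2/N\le\epsilon/(k(k+1))$. The lottery of $p$ gives

- $p$ with probability $1-\epsilon$;
- $b_i$ with probability $\frac\epsilon{k+1}+e_p[i]$, for $1\le i\le k$;
- $b_0$ with probability $\frac\epsilon{k+1}-\sum_ie_p[i]$.

These numbers are nonnegative and sum to 1. Up to a term independent of $p$, the expected utility of the lottery is $\langle g+A^{\mathsf T}g,\tilde c_p\rangle$.

**The questions.** In at most $2k$ rounds, find the largest of the forms $\pm g[i]$, and call it $G$. We maintain a box in $[-1,1]^k$ that contains $g/G$ whenever the user is honest and $G>0$. The coordinate that defines $G$ is fixed at $\pm1$.

A *sweep* spends one round on each other coordinate $i$. It splits the current interval into $s$ equal parts and asks which midpoint $\mu$ maximizes $2\mu g[i]-\mu^2G$. This is the midpoint nearest to $g[i]/G$, and its part becomes the new interval. We stop as soon as one $p$ maximizes $\langle h+A^{\mathsf T}h,\tilde c_p\rangle$ for every $h$ in the box. We then run the lottery of $p$.

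**Guarantees.** For each fixed $A$, every terminating sequence of answers leads to one of the lotteries. An honest user gets a best one. (If $G=0$, all are equally good.) So the algorithm is strategyproof. A best lottery is at least as good as the lottery of her favorite tuple, so her expected regret ratio is at most $\epsilon$. Truthfulness follows from Observation 2.

**Stopping time.** The pages do not depend on $A$. Any answering strategy, with its own coins fixed, therefore determines a sequence of boxes independent of $A$. They shrink to a point $h$ with $\|h\|_\infty=1$. The coordinates of $h'=h+A^{\mathsf T}h$ are independent, and each has density at most $kN/2$.

Let $\Gamma$ be the gap between the best and second best values of $\langle h',x\rangle$ over the distinct vectors $x$ among the $\tilde c_p$. If $\Gamma\le\Delta$, the two vectors concerned differ in some coordinate $i$. Fix all coordinates of $h'$ except $h'[i]$. For each possible value of $x[i]$, the best objective value is an affine function of $h'[i]$ with slope $x[i]$. There are at most $2N+1$ such functions, and their slopes differ by at least $1/N$. Two of them can be within $\Delta$ only if $h'[i]$ is within $N\Delta$ of one of at most $3N^2$ crossing points. A union bound gives
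$$\Pr[\Gamma\le\Delta]\le k\cdot3N^2\cdot2N\Delta\cdot\frac{kN}2=3k^2N^4\Delta.$$

After $j$ sweeps the box has sides at most $2s^{-j}$. Moving $h$ within it changes each objective value by at most $4ks^{-j}$. So the algorithm has stopped unless $\Gamma\le8ks^{-j}$, which has probability at most $24k^3N^4s^{-j}$. The expected number of sweeps is thus $O(1+\log_s(d/\epsilon))$. □

### Proof of Lemma 10

Choose a positive vector $w$ that gives the tuples distinct utilities in $(0,1/2)$. Number the tuples $x_1,\dots,x_n$ so that $c_j=\langle w,x_j\rangle$ decreases. Choose $0<\eta<1/8$ with $4\eta\le c_j-c_{j+1}$ for all $j<n$. Put $t_j=\eta^{n+1-j}$ for $0\le j\le n$, and define
$$p_j=(x_j,\ 1-t_j^2,\ t_j),\qquad u_i=(w,\ t_i^{-2},\ 2t_i^{-1}).$$
All coordinates are positive. With $\tau=t_j/t_i=\eta^{i-j}$, we have
$$\langle u_i,p_j\rangle=t_i^{-2}+c_j+(2\tau-\tau^2).$$
The last term lies in $(0,2\eta)$ for $j<i$, and equals 1 for $j=i$. For $j>i$ it is negative and decreasing in $j$. Hence the tuples other than $p_i$ are ranked by their indices. For $i\ge1$, the tuple $p_i$ is ranked above all of them. □

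The three lower bounds also use the following packing, which is the sphere argument of [17, Theorem 8].

**Claim 14.** *For $m\ge1$ and $0<\delta<1$, there is a finite set $X(m,\delta)\subset\mathbb R^m_{>0}$ of at least $\frac12\left(\frac1{8\delta}\right)^{(m-1)/2}$ unit vectors with pairwise inner products below $1-\delta$.*

*Proof.* The case $m=1$ is trivial. Otherwise take a maximal set with such inner products. It is finite, and the closed balls of radius $\sqrt{2\delta}$ around its points cover the positive part of the unit sphere. That part is a $2^{-m}$ fraction of the sphere. Each ball covers an area no larger than its own surface area, which is a $(2\delta)^{(m-1)/2}$ fraction. □

User $x\in X(m,\epsilon)$ has regret ratio above $\epsilon$ on every other point of $X(m,\epsilon)$. So the only $\epsilon$-regret set of this database is the whole set. Moreover, if attributes are appended to any database, an $\epsilon$-regret set of the new database projects to an $\epsilon$-regret set of the old one. To see this, let the weights on the new attributes tend to zero.

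### Proof of Theorem 9

Apply Lemma 10 to $D_0$. Suppose that $p_i$ is in the menu but is never displayed to $u_0$. Then $u_i$ honestly gives the same answers as $u_0$. She receives the same recommendation, which is not $p_i$. Since $p_i$ is her unique favorite, this contradicts Observation 1.

If the regret ratio is $\epsilon$, the menu projects to an $\epsilon$-regret set of $D_0$. It thus has at least $k_\epsilon(D_0)$ tuples. For the last statement, take $D_0=X(d-2,\epsilon)$. □

### Proof of Lemma 12

Fix a set $T$. Let $U$ be the set of users who rank the tuples of $T$ strictly above $a$ and all remaining tuples strictly below it. This set is open and convex. The hyperplanes $(p-q)^\perp$, for distinct $p,q\ne a$, divide it into open cells. Users in one cell $C$ have the same ranking of $D$, and so give the same answers. Let $\mu_C\in\mathbb R^d$ be the mean of the tuple recommended to them.

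Let $C$ and $C'$ share a wall in $(p-q)^\perp$. Users in either cell can imitate those in the other. Strategyproofness therefore gives $\langle u,\mu_C-\mu_{C'}\rangle\ge0$ on $C$, and the reverse inequality on $C'$. By continuity the inner product vanishes on the wall, which contains a relatively open subset of $(p-q)^\perp$. So $\mu_C-\mu_{C'}$ is a multiple of $p-q$, and its last coordinate is zero.

Any two cells are joined by a segment in $U$ that crosses one hyperplane at a time. Hence the last coordinate of $\mu_C$ is the same for all cells. That coordinate determines the probability of recommending $a$. □

### Proof of Theorem 11

Apply Lemma 10 to $X(d-3,8\epsilon)=\{x_1,\dots,x_n\}$, obtaining $p_1,\dots,p_n\in\mathbb R^{d-1}$. It suffices to prove a bound of $n/2$, and we may assume $n\ge2$. Take a positive vector $b$ strictly dominated by every $p_j$. The database consists of
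$$q_j=(p_j,1)\quad(1\le j\le n),\qquad a=(b,2).$$
User $(v,\theta)$ compares $a$ with $q_j$ by comparing $\langle v,b\rangle+\theta$ with $\langle v,p_j\rangle$. So the choice of $\theta>0$ can put $a$ anywhere in her ranking without changing the order of the $q_j$. Let $f(T)$ be the probability from Lemma 12 that $a$ is recommended when $T$ is the set preferred to $a$.

**Users with much at stake.** Fix $v$ with no ties on the $p_j$, and let $\theta$ grow. The regret ratio of every $q_j$ tends to $1/2$, so it eventually exceeds $1/3$. The regret guarantee gives
$$f(\emptyset)\ge1-3\epsilon\ge3/4.$$

Next fix $i$. Take a positive $v$ close to $(x_i,0,0)$ with no ties on the $p_j$, scaled so that $\langle v,p_i\rangle=1$. Then $\langle v,p_j\rangle<1-8\epsilon$ for $j\ne i$. Put $\theta=1-8\epsilon-\langle v,b\rangle$, which lies in $(0,1)$. This user prefers only $q_i$ to $a$. Her regret ratio on $a$ is $8\epsilon/(1+\theta)>4\epsilon$. Hence
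$$f(\{q_i\})\le1/4.$$

**Users with little at stake.** Extend $u_0$ to a user with ranking $a,q_1,\dots,q_n$. Extend $u_i$ to a user whose ranking differs from this one only in that $q_i$ is first. The first user receives $a$ with probability at least $3/4$, and the second with probability at most $1/4$.

Run the algorithm for both with the same coins. The runs are identical unless $q_i$ appears on a page. So $q_i$ is displayed to the first user with probability at least $1/2$. That user does not depend on $i$, and summing over $i$ gives $n/2$. □

### Proof of Theorem 13

**The database.** Let $k=\lfloor d/4\rfloor$ and $X(d-2k,\epsilon)=\{x_1,\dots,x_n\}$. Put $t_j=j/(n+1)$, and let $D$ consist of the tuples
$$p_j=(x_j,\phi(t_j)),\qquad\text{where }\phi(t)[i]=1-(-t)^i\quad(1\le i\le2k).$$
The only $\epsilon$-regret set is $D$. By Observation 1, every honest user must receive one of her favorites in all of $D$.

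Let $J$ be a union of $k$ of the pairs $\{1,2\},\{3,4\},\dots$ contained in $\{1,\dots,n\}$. The number of such sets is $N=\binom{\lfloor n/2\rfloor}k$. We have $n\ge\frac12(8\epsilon)^{-d/8}$ and $k\ge d/7$. For a small enough absolute constant $\epsilon_0$, it follows that $n/(3k)\ge\epsilon^{-d/16}$ and
$$N\ge\left(\frac n{3k}\right)^k\ge\epsilon^{-d^2/112}.\tag{3}$$

Let $G_J(t)=\prod_{j\in J}(t_j-t)$. For $1\le i\le2k$, let $z_J[i]>0$ be the coefficient of $(-t)^i$ in $G_J$. Then $\langle z_J,\phi(t)\rangle$ equals a constant minus $G_J(t)$. Since the roots come in consecutive pairs, $G_J(t_j)>0$ for $j\notin J$. So the maximizers in $D$ of the vector $(0,z_J)$ are exactly the $p_j$ with $j\in J$. In particular, no two of the $z_J$ are proportional.

**One leaf serves few sets.** View a deterministic algorithm as a tree with at most $s$ children per node. Consider the users $(\ell^{-1}\mathbf 1,z_J)$ for $\ell=1,2,\dots$, who break ties in favor of the first point on a page. Let $r(J)$ be the limit inferior of their numbers of rounds.

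Suppose $r(J)\le r$. Then infinitely many of these users reach one leaf of depth at most $r$. Assign $J$ to that leaf, and let $p$ be its recommendation. The answers leading to it impose at most $rs$ homogeneous weak inequalities on the user. Let $Z$ be the cone of nonnegative vectors that satisfy them. It contains $(0,z_J)$.

The tuple $p$ is optimal for every $u\in Z$. Indeed, let $u^\circ$ be a user who reaches the leaf. For $\tau>0$, the user $u+\tau u^\circ$ satisfies all the inequalities, and satisfies strictly those that are strict for $u^\circ$. She therefore reaches the leaf too, so $p$ is optimal for her. Now let $\tau\to0$.

Restrict the inequalities to vectors $(0,z)$. Let $h\in\mathbb R^{2k}$ satisfy with equality all those that are tight at $z_J$. For small $\tau>0$, both $(0,z_J+\tau h)$ and $(0,z_J-\tau h)$ lie in $Z$. The tuple $p$ is optimal for both, and at their midpoint it ties with every $p_j$, $j\in J$. So $\langle h,\phi(t_j)\rangle$ has the same value for all $2k$ indices $j\in J$.

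The polynomial $\langle h,\phi(t)\rangle$ has degree at most $2k$. It must therefore be a constant plus a multiple of $G_J$, so $h$ is a multiple of $z_J$. Hence some $2k-1$ of the leaf's inequalities, taken as equations, determine the line through $z_J$. They thereby determine $J$.

**Counting.** There are at most $s^r$ leaves of depth at most $r$. Also $\binom{rs}{j}s^{-j}\le(1+1/s)^{rs}\le e^r$ for every $j$. The number of sets $J$ with $r(J)\le r$ is thus at most
$$s^r\binom{rs}{2k-1}\le s^{r+2k}e^r\le s^{3r+2k}.$$
It follows that at least half of the sets have $r(J)\ge(\log_sN-2k-1)/3$. So the average of $r(J)$ is at least $(\log_sN-2k-1)/6$.

The users considered do not depend on the algorithm. For any random choice of deterministic algorithm, Fatou's lemma therefore gives the same lower bound on the limit inferior, as $\ell\to\infty$, of the expected number of rounds for a uniformly random $J$. Since $(2k+1)/6<d$, inequality (3) shows that some user needs at least
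$$\frac{d^2}{672}\log_s(1/\epsilon)-d$$
rounds in expectation. □
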